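# The Price of Polynomial Time in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a tight tradeoff between samples, computation and skill reuse in tabular hierarchical reinforcement learning (HRL). Jonsson et al. (2026) gave conditions on the subproblems that make both levels of a hierarchy PAC-learnable, and asked whether sample efficient HRL is confined to goal-directed subproblems. We show that what such conditions buy is polynomial running time. If the hierarchy loses no value, then $\widetilde O(SA/\varepsilon^2)$ episodes suffice to leading order, whatever the subproblems are. In polynomial time, the sample complexity grows by a factor $\kappa^2\rho\mathbf H$, where $\kappa$ is the constant in their conditions, $\rho$ is the failure rate of the subproblems and $\mathbf H$ is the high-level horizon. We give an algorithm that attains this rate. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm improves on it by a polynomial factor, even with almost one skill per high-level state. With exponentially many high-level states, a matching bound at constant accuracy holds for all efficient algorithms, hierarchical or not.

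## 1 Introduction

In hierarchical reinforcement learning (HRL), a small library of low-level policies, or *skills*, is reused across many high-level states. Each skill solves a subproblem with its own local reward, and a semi-Markov decision process (SMDP) decides which skill to call. When the skills must be learned too, the SMDP changes as they improve, and it is unclear when the whole problem is learnable.

Jonsson, Kaufmann, Tedeschi and Steccanella (2026) study this question for subproblems that share a transition kernel with $S$ states and $A$ actions. They assume that a skill which is nearly optimal for its subproblem has nearly the same effect on the SMDP as an optimal skill, and they prove a polynomial sample complexity. All their examples are goal-directed. They leave open whether HRL is sample efficient only in that case, or whether other conditions make it learnable.

We show that the answer depends on computation. Call a hierarchy *lossless* if its optimal skills can be combined into a globally optimal policy. Let $K$ be the number of subproblems, $\mathbf S$ the number of high-level states and $\mathbf H$ the number of calls per episode. Let $\kappa$ be the constant in the conditions of Jonsson et al., who take $\kappa=1$, and suppose that optimal skills have local value at least $1-\rho$. For lossless sparse-reward hierarchies with $\kappa^2\rho\mathbf H\ge1$, the leading terms of our bounds are as follows.

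| Running time | Skills returned | Episodes |
|---|---|---|
| unlimited | $K$ | $SA/\varepsilon^2$ suffice |
| polynomial | $\mathbf S$ (no reuse) | $SA/\varepsilon^2$ suffice |
| polynomial | from $K$ to $\mathbf S^{1-\gamma}$, for any fixed $\gamma>0$ | $\kappa^2\rho\mathbf H\cdot SA/\varepsilon^2$ suffice and **are necessary** |

The lower bound in the last row is our main result. It is tight up to subpolynomial factors if $\mathsf{NP}\ne\mathsf{RP}$, and up to logarithmic factors under the randomized exponential time hypothesis. It has three consequences.

1. The rate $SA/\varepsilon^2$, polynomial time and skill reuse can be achieved together if and only if $\mathsf{NP}=\mathsf{RP}$. Yet the problem is tabular, and planning is easy once the kernel is known.
2. Without a bound on $\kappa$, lossless hierarchies remain learnable from few episodes, but not in polynomial time. With $\kappa=1$, polynomial time costs a factor $\rho\mathbf H$. This explains the special role of subproblems that reach their goals reliably.
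3. The saving of a factor $\mathbf S$ over flat learning comes from the shared kernel, and an efficient flat learner obtains it too. The benefit of local rewards is that they make *reusable* skills computable.

Section 2 develops a best policy identification (BPI) method for MDPs built from a shared kernel, and Section 3 defines the hierarchical problem. Sections 4 and 5 state the upper and lower bounds. Section 6 compares them with earlier work, and Section 7 discusses their limits. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and Kullback–Leibler divergence. High-level quantities are bold. Unless stated otherwise, $\widetilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$. Throughout, $\varepsilon,\delta\in(0,1)$ and numerical inputs are rational.

## 2 Reinforcement Learning

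Fix a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and an unknown kernel $\mathcal P(\cdot|s,a)$ on $\mathcal S$. A *$\mathcal P$-driven MDP* is a finite episodic MDP, with the time step included in its state, whose only unknown is $\mathcal P$. Each move $u$ available in a state $y$ has a known reward $r(u)\ge0$ and a known label $(s,a)$. Playing $u$ reveals a sample $s'\sim\mathcal P(\cdot|s,a)$ and leads to a known state $\mathrm{next}(u,s')$.

Let $N$ be the horizon and $M$ the total number of moves. The MDP is *sparse-reward* if rewards sum to at most $1$ on every path that has positive probability under some policy. Policies may depend on the history. We write $V^\pi$ and $V^*$ for the value of $\pi$ and the optimal value, under a known initial distribution.

**Estimating transitions.** After $t$ episodes, let $n(s,a)$ be the number of samples with label $(s,a)$, and let $\widehat{\mathcal P}(\cdot|s,a)$ be their empirical distribution. Put
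$$\beta_t=\log(6SA/\delta)+(S+2)\log(1+Nt),\qquad \ell=\log(12M/\delta).$$

**Stopped episodes.** Given a nondecreasing threshold $\Lambda_t\ge4\beta_t$, define
$$b(s,a)=\min\{1,\Lambda_t/n(s,a)\},$$
with $b=1$ if $n=0$. In a *stopped episode*, an attempted move with label $(s,a)$ *escapes* with probability $b(s,a)$, which ends the episode. Otherwise the move is *completed* as usual. Stopping is only used in computations; real episodes run to the end.

Let $w(\pi)$ and $\widehat w(\pi)$ be the probabilities that $\pi$ escapes under $\mathcal P$ and $\widehat{\mathcal P}$. With $\widehat{\mathbb E}$ denoting expectation under $\widehat{\mathcal P}$, the *score* of $\pi$ is
$$J(\pi)=\widehat{\mathbb E}^\pi[\text{total reward of completed moves}]+2\widehat w(\pi).$$
Both $J$ and $\widehat w$ can be maximized over all policies by dynamic programming.

**Escape-BPI.** The algorithm takes a finite policy set $\Pi$. Before each episode it selects $\pi\in\arg\max_\Pi J$. It returns $\pi$ if $\widehat w(\pi)\le\varepsilon/44$, and otherwise collects an episode with $\pi$.

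**Theorem 2.1.** *In a sparse-reward $\mathcal P$-driven MDP, with probability at least $1-\delta/2$, Escape-BPI returns a policy of value at least $\max_{\pi\in\Pi}V^\pi-\varepsilon$ in each of the following cases.*

*(a) For any $\Pi$ and $\Lambda_t=\lceil4\beta_t/\varepsilon\rceil$. It then uses $\widetilde O(S^2A/\varepsilon^2)$ episodes, with no dependence on $M$ or $\Pi$.*

*(b) For $\Pi$ containing an optimal policy and $\Lambda_t=\lceil4\beta_t+176\ell/\varepsilon\rceil$. It then uses $\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$ episodes.*

Appendix A contains the proof.

## 3 Hierarchical Reinforcement Learning

A *hierarchy* has $\mathbf S$ high-level states, called *rooms*, divided into layers $1,\dots,\mathbf H$. It has a known set of *entry points* $\sigma=(\mathbf s,s)$, each consisting of a room and a state $s\in\mathcal S$.

An episode starts from a known distribution on entry points of the first layer, and consists of $\mathbf H$ *calls*. A call from $(\mathbf s,s)$ runs $\mathcal P$ for $H$ steps from $s$ and earns known rewards $\mathcal Y_{\mathbf s}(s_h,a_h)\ge0$. A known *wiring* maps the room and the *exit state* $s_{H+1}$ to an entry point of the next layer. This is a $\mathcal P$-driven MDP with horizon $N=\mathbf HH$, whose optimal value we denote by $\mathbf V^{\rm flat}$.

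There are also $K$ subproblems with known local rewards $\mathcal R^k(s,a)\ge0$. We assume sparse rewards: $\mathcal Y$ sums to at most $1$ in any possible episode, and each $\mathcal R^k$ sums to at most $1$ in any possible call from an entry point.

A *skill* is a deterministic, Markov, time-dependent $H$-step policy on $\mathcal S$. It does not see the room. We write $V^\pi(s;\mathcal R)$ for its value from $s$ under a reward $\mathcal R$, and $\mathbb P^\pi(\cdot|s)$ for its exit distribution. A *hierarchical policy* $(\boldsymbol\pi,\pi)$ consists of a list of skills $\pi$ and an SMDP policy $\boldsymbol\pi$ that selects one of them at each entry point. Its value is $\mathbf V^{\boldsymbol\pi,\pi}$.

Fix an optimal skill $\pi^{*,k}$ for each subproblem, and let $\mathbf V^*=\max_{\boldsymbol\pi}\mathbf V^{\boldsymbol\pi,\pi^*}$. A policy is *$\varepsilon$-optimal* if its value differs from $\mathbf V^*$ by at most $\varepsilon$. The hierarchy is *lossless* if $\mathbf V^*=\mathbf V^{\rm flat}$.

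The SMDP and the objective are those of Jonsson et al. (2026), whose maps $f,\boldsymbol g,g$ define the wiring. Any of their SMDPs becomes layered when the high-level time step is appended to the room.

**Two parameters.** Let $\mathrm{gap}^k(\pi,s)=V^{\pi^{*,k}}(s;\mathcal R^k)-V^\pi(s;\mathcal R^k)$. The hierarchy has *condition number* $\kappa\ge1$ if, for every subproblem $k$, skill $\pi$ and entry point $(\mathbf s,s)$,
$$\mathrm{TV}\big(\mathbb P^\pi(\cdot|s),\mathbb P^{\pi^{*,k}}(\cdot|s)\big)\le\kappa\,\mathrm{gap}^k(\pi,s),\qquad
\big|V^\pi(s;\mathcal Y_{\mathbf s})-V^{\pi^{*,k}}(s;\mathcal Y_{\mathbf s})\big|\le\kappa\,\mathrm{gap}^k(\pi,s).\tag{1}$$
Assumption 3.1 of Jonsson et al. is (1) with $\kappa=1$, imposed at all states. Since there are finitely many skills, a finite $\kappa$ exists whenever tied optimal skills have the same exit distribution and expected reward.

The hierarchy has *failure rate* $\rho\in(0,1]$ if $V^{\pi^{*,k}}(s;\mathcal R^k)\ge1-\rho$ for every $k$ and entry point. Both parameters are upper bounds, and $\rho=1$ is always valid.

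## 4 The Escape-HBPI Algorithm

We first record what can be achieved without condition (1).

**Theorem 4.1.** *Each of the following is achievable with probability at least $1-\delta$.*

*(a) In any hierarchy: a hierarchical policy with $K$ skills and value at least $\mathbf V^*-\varepsilon$, from $\widetilde O(S^2A/\varepsilon^2)$ episodes, with no dependence on $\mathbf S$ or $K$.*

*(b) In any lossless hierarchy: an $\varepsilon$-optimal hierarchical policy with $K$ skills, from $\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$ episodes.*

*(c) In any hierarchy: a hierarchical policy with $\mathbf S$ skills and value at least $\mathbf V^{\rm flat}-\varepsilon$, from $\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$ episodes and in polynomial time.*

*If $\mathsf{NP}=\mathsf{RP}$, then (a) and (b) are also achievable in polynomial time.*

*Proof.* For (a) and (b), apply the two parts of Theorem 2.1 to the set of hierarchical policies with $K$ skills. These policies have polynomial-size descriptions and their scores are computable in polynomial time, so maximizing $J$ is an $\mathsf{NP}$ optimization problem. For (c), apply Theorem 2.1(b) to all deterministic Markov policies. Such a policy is one skill per room, and $J$ is maximized by dynamic programming. ∎

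To obtain $K$ skills in polynomial time, we use the local rewards.

> **Algorithm 1: Escape-HBPI.** Input: $\varepsilon,\delta,\kappa,\rho$ and the known parts of the hierarchy.
>
> Set $\lambda=\min\{1/8,\ \varepsilon/(176\kappa\rho\mathbf H)\}$ and $\Lambda_t=\lceil4\beta_t+4\ell/\lambda\rceil$, where $\ell$ is defined with $M=KHSA$.
>
> **Phase 1.** Before each episode:
> 1. For each $k$, compute a skill $\pi^k$ that maximizes the score of subproblem $k$ from every state.
> 2. Compute an SMDP policy $\boldsymbol\pi$ that maximizes $\widehat w(\boldsymbol\pi,\pi)$.
> 3. If $\widehat w(\boldsymbol\pi,\pi)\le\varepsilon/(1600\kappa)$, go to Phase 2. Otherwise collect an episode with $(\boldsymbol\pi,\pi)$.
>
> **Phase 2.** Freeze the skills and reset the counts. Run Escape-BPI over all SMDP policies, as in Theorem 2.1(b) with accuracy $\varepsilon/2$. Return its output together with the skills.

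**Theorem 4.2.** *In any hierarchy with parameters $\kappa$ and $\rho$, lossless or not, with probability at least $1-\delta$ Escape-HBPI returns an $\varepsilon$-optimal hierarchical policy with $K$ skills after*
$$\widetilde O\left(\frac{SA\,(1+\kappa^2\rho\mathbf H)}{\varepsilon^2}+\frac{\kappa S^2A}{\varepsilon}\right)$$
*episodes. Its running time is polynomial in the input size and the number of episodes.*

Appendix B contains the proof. Under the assumption of Jonsson et al., the leading term is at most $SA\mathbf H/\varepsilon^2$, compared with their $SA\mathbf H^2H^2/\varepsilon^2$. For per-step rewards in $[0,1]$, dividing $\mathcal Y$ by $\mathbf HH$ and $\mathcal R^k$ by $H$ gives $\kappa=H$. The leading term is then $SA\mathbf H^3H^4/\varepsilon^2$, compared with their $SA\mathbf H^4H^6/\varepsilon^2$.

## 5 Lower Bounds for Polynomial-Time HRL

By Theorem 4.1(b), the factor $\kappa^2\rho\mathbf H$ is statistically unnecessary for lossless hierarchies. We now show that efficient algorithms cannot avoid it.

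A *scaling* is a choice of the parameters as functions of an integer $x$, computable in time $\mathrm{poly}(x)$, such that for large $x$
$$S,\,A,\,H,\,\mathbf H,\,\kappa,\,1/\rho,\,1/\varepsilon\le x,\qquad A\ge2,\qquad H\ge\log_2S+4,\qquad\rho\le\tfrac14,\qquad\kappa^2\rho\mathbf H\ge1.$$
The bounds hold for each scaling separately. Values of $\rho$ above $1/4$ only enlarge the class of hierarchies. The learner may collect data with arbitrary policies.

**Theorem 5.1 (main result).** *Fix $\gamma\in(0,1/2]$ and a scaling with $S,1/\varepsilon\ge x^\gamma$. Let the scaling also specify a multiple $\mathbf S$ of $\mathbf H$ with $x^\gamma\le\mathbf S\le x$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm has the following guarantee. For all large $x$ and every lossless hierarchy with these parameters and $K\le\mathbf S^\gamma$, with probability at least $2/3$ it*

1. *runs in time $\mathrm{poly}(x)$,*
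2. *uses at most $x^{-\gamma}\cdot SA\kappa^2\rho\mathbf H/\varepsilon^2$ episodes, and*
3. *returns an $\varepsilon$-optimal hierarchical policy with at most $\mathbf S^{1-\gamma}$ skills.*

*This remains true if the returned skills are tables of action probabilities. It is also true for $K=3$ subproblems and three returned skills. If 3-SAT on $\nu$ variables has no randomized $2^{o(\nu)}$-time algorithm, then $x^{-\gamma}$ in item 2 can be replaced by $(\log_2x)^{-C}$, where $C$ depends only on $\gamma$.*

Theorems 4.2 and 5.1 match whenever $\varepsilon\le\kappa\rho\mathbf H/S$. For $\kappa=1$, the hard instances satisfy the assumption of Jonsson et al. at every state, and every call ends in the same terminal state with probability $1$.

**Corollary 5.2.** *Fix $\gamma\in(0,1/2]$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\mathrm{poly}(S,A,H,\mathbf S,1/\varepsilon)$ finds, with probability $2/3$, an $\varepsilon$-optimal policy with at most $\mathbf S^{1-\gamma}$ skills in every lossless hierarchy with $K\le\mathbf S^\gamma$ and finite condition number.*

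**Idea of the proof.** Rooms stand for tuples of vertices of a graph, and skills stand for tuples of independent sets. A small, good skill library therefore yields a coloring. We write a coloring into the kernel through perturbations of size about $\varepsilon/(\kappa\mathbf H)$, so that the optimal subproblem policies are good skills. A learner with enough data reads the coloring from the kernel. A learner with less data cannot distinguish the kernel from an unperturbed one, which we can simulate without knowing any coloring. Such a learner must have colored the graph itself. Appendices C and D give the details.

**Exponentially many rooms.** By Theorem 4.1(c), some limit on the number of skills is needed in Theorem 5.1. When there are too many rooms to enumerate, no limit on the form of the policy is needed.

**Theorem 5.3.** *Consider lossless hierarchies with $K=1$ whose rooms are bit strings and whose wiring and rewards are given by circuits. Let $\varepsilon=1/2$.*

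*(a) An $\varepsilon$-optimal skill can be found with probability $2/3$ in time $\mathrm{poly}(S,A,H,\mathbf H,\kappa)$ from $\widetilde O(SA\kappa^2\rho\mathbf H+\kappa S^2A)$ episodes, with no dependence on $\mathbf S$.*

*(b) Fix $\gamma>0$ and a scaling with $S,\mathbf H\ge x^\gamma$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm finds an $\varepsilon$-optimal policy with probability $2/3$, in time polynomial in $x$ and the circuit size, from $x^{-\gamma}SA\kappa^2\rho\mathbf H$ episodes. The policy may be any randomized, history-dependent, polynomial-time program.*

For $\kappa\rho\mathbf H\ge S$, learning the subproblem is thus essentially optimal among all efficient RL algorithms. With unlimited time, $\widetilde O(S^2A)$ episodes suffice by Theorem 4.1(a). Appendix E contains the proof.

## 6 Related Work

The closest work is that of Jonsson et al. (2026), from whom we take the model and the form of (1). The distinction between optimizing skills for their subproblems and for the whole task goes back to Dietterich (2000). Drappo et al. (2024) bound the regret of learning both levels, and Robert et al. (2023) give statistical lower bounds for goal-conditioned HRL. Wen et al. (2020) show that a Bayesian learner can exploit repeated substructure without a hierarchical policy, and Theorem 4.1(c) is a frequentist counterpart. We know of no earlier separation between the statistical and polynomial-time sample complexities of HRL.

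Selecting a small set of options or policies is known to be NP-hard in several formulations (Brunskill and Li, 2014; Jinnai et al., 2019; Ge et al., 2025). Those problems are hard even with full information. Ours becomes easy with polynomially many episodes, and we determine how many. Known computational barriers to sample efficient RL involve function approximation or rich observations (Kane et al., 2022; Golowich et al., 2024), whereas Theorem 5.1 is tabular.

Decatur et al. (2000) introduced the device of hiding the solution of a hard problem in data that takes many samples to read. Blanc et al. (2025) based such tradeoffs on NP-hardness for concept classes, including for improper learners, and Theorem 5.3(b) is close to their construction in spirit. Coloring reductions for proper learning go back to Pitt and Valiant (1988), and trees of nearly identical arms are standard in RL lower bounds (Domingues et al., 2021). The role of $\kappa$ resembles that of the restricted eigenvalue in sparse regression, which Zhang et al. (2014) showed affects the prediction error of efficient estimators but not the minimax error.

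Escape-BPI is a soft version of R-max (Brafman and Tennenholtz, 2002). It is related to the $1/n$ bonuses of Ménard et al. (2021) and the soft truncation of Zhang, Du and Ji (2021). For an ordinary tabular MDP, the rate in Theorem 2.1(b) is due to Zhang, Ji and Du (2021). Comparing whole trajectories in Hellinger distance follows Foster et al. (2021).

## 7 Discussion

For lossless hierarchies, the condition number and failure rate of the subproblems do not enter the statistical rate, but they determine the rate of efficient algorithms. When $\kappa=1$ and subproblems reward reaching a goal, the penalty $\rho\mathbf H$ bounds the expected number of goals that optimal skills miss in an episode.

The lower bounds are worst-case over a class, so other structure in the wiring may still allow faster learning. Theorem 5.1 needs polynomially small $\varepsilon$, and Theorem 5.3 treats only constant $\varepsilon$. We have not determined the optimal lower-order term in Theorem 4.2, or the polynomial-time rate for one or two subproblems when the rooms are listed explicitly.

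## A Proof of Theorem 2.1

Consider a move $u$ at a reachable state $y$. Let $\mathcal P$ and $\widehat{\mathcal P}$ also denote averaging over $s'$ at the label of $u$, and let $n$ be the count of that label. Define
$$\xi_u(s')=V^*(\mathrm{next}(u,s'))-\mathcal PV^*(\mathrm{next}(u,\cdot)),\qquad g(u)=V^*(y)-r(u)-\mathcal PV^*(\mathrm{next}(u,\cdot)).$$
Then $g(u)\ge0$, $\mathcal P\xi_u=0$, and $|\xi_u|\le1$ on the support of $\mathcal P$.

Let $w_t$ be the true escape probability, computed with the counts after $t$ episodes, of the policy used in episode $t+1$. For fixed $\lambda\in(0,1/8]$ we use three events:

- $\mathcal E$: $\ \mathrm{KL}\big(\widehat{\mathcal P}(\cdot|s,a)\,\|\,\mathcal P(\cdot|s,a)\big)\le\beta_t/n(s,a)$ for all $t$ and all sampled labels.
- $\mathcal E^\lambda$: $\ |\widehat{\mathcal P}\xi_u|\le\lambda\widehat{\mathcal P}\xi_u^2+\ell/(\lambda n)$ for all $t$ and all reachable moves with $n\ge1$.
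- $\mathcal E^{\rm cnt}$: $\ \sum_{t<T}w_t\le2SA\Lambda_T\log_2(2NT)+2\log(6/\delta)$ for all $T\ge1$.

Each fails with probability at most $\delta/6$ (Appendix F). On $\mathcal E$, every stopped episode that is possible under $\widehat{\mathcal P}$ is possible under $\mathcal P$.

The next two lemmas hold for any initial distribution on reachable states. We drop the index $t$, and sums inside expectations run over completed moves.

**Lemma A.1.** *For every policy, $\widehat{\mathbb E}\sum1/n\le\widehat w/\Lambda$. On $\mathcal E$, the laws $\widehat{\mathbb Q},\mathbb Q$ of its stopped episode under $\widehat{\mathcal P},\mathcal P$ satisfy $\mathrm{KL}(\widehat{\mathbb Q}\|\mathbb Q)\le\beta\widehat w/\Lambda$. Moreover, for every $[0,1]$-valued function $Z$ of the stopped episode,*
$$\mathbb EZ\le2\widehat{\mathbb E}Z+\widehat w/2,\qquad\text{and}\qquad\widehat w/4\le w\le9\widehat w/4.$$

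*Proof.* A move can be completed only if $b<1$, in which case $1/n=b/\Lambda$. The expected sum of $b$ over attempted moves is $\widehat w$. This proves the first claim, and the chain rule for KL gives the second.

The triangle inequality in $\ell_2$ and the bound of squared Hellinger distance by KL give
$$\Big(\sqrt{\mathbb EZ}-\sqrt{\widehat{\mathbb E}Z}\Big)^2\le\sum_\omega\Big(\sqrt{\mathbb Q(\omega)}-\sqrt{\widehat{\mathbb Q}(\omega)}\Big)^2\le\frac{\beta\widehat w}{\Lambda}\le\frac{\widehat w}4.$$
This implies the bound on $\mathbb EZ$. Taking $Z$ to be the indicator of escape gives the bounds on $w$. ∎

**Lemma A.2.** *Assume $\mathcal E$, $\mathcal E^\lambda$ and $\Lambda\ge4\beta+4\ell/\lambda$. If $J(\pi)\ge J(\pi^*)$ for some optimal policy $\pi^*$, then*
$$V^*-V^\pi\le22\big(\lambda(1-V^*)+\widehat w(\pi)\big).$$

*Proof.* Put $v=1-V^*$. For an arbitrary policy define
$$G=\widehat{\mathbb E}\sum g(u),\qquad D=\widehat{\mathbb E}\sum|\widehat{\mathcal P}\xi_u|,\qquad W=\widehat{\mathbb E}\sum\widehat{\mathcal P}\xi_u^2.$$
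Let $X$ be the reward collected so far plus $V^*$ at the current state. Sparsity gives $X\in[0,1]$. A completed move changes $X$ to $X'=\mu+\xi_u$, where $\mu=X-g(u)\in[0,X]$. Since escape is decided before $s'$ is drawn,
$$\big|\widehat{\mathbb E}X_{\rm end}-(V^*-G)\big|\le D.\tag{2}$$

Next, $(1-X')^2\ge(1-X)^2-2(1-\mu)\xi_u+\xi_u^2$. Summing along the episode and using (2),
$$W\le\widehat{\mathbb E}(1-X_{\rm end})^2+2D\le\widehat{\mathbb E}(1-X_{\rm end})+2D\le v+G+3D.$$
Event $\mathcal E^\lambda$ and Lemma A.1 give $D\le\lambda W+\widehat w/4$. As $\lambda\le1/8$, it follows that
$$D\le2\lambda v+G/4+\widehat w/2.\tag{3}$$

The value of the final state is $0$ without escape and at most $1$ after escape. Hence
$$\widehat{\mathbb E}X_{\rm end}+\widehat w\le J\le\widehat{\mathbb E}X_{\rm end}+2\widehat w.$$
For $\pi^*$ we have $G=0$, so (2) and (3) give $J(\pi^*)\ge V^*-2\lambda v$. For $\pi$ they give $J(\pi)\le V^*-\frac34G+2\lambda v+\frac52\widehat w$. Therefore $\pi$ satisfies
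$$G\le\tfrac{16}3\lambda v+\tfrac{10}3\widehat w.$$

It remains to pass to the true kernel. Let $\Gamma$ be the sum of $g(u)$ over a full episode of $\pi$, so that $V^*-V^\pi=\mathbb E\Gamma$. Split the sum just before the first move, if any, that brings it to at least $1$. The first part is at most $\min\{1,\Gamma\}$. The second part is present only if $\Gamma\ge1$, and its conditional expectation is a suboptimality, hence at most $1$. Thus $\mathbb E\Gamma\le2\,\mathbb E\min\{1,\Gamma\}$.

Let $Z=\min\{1,\sum g(u)\}$ on the stopped episode. Then $\mathbb E\min\{1,\Gamma\}\le\mathbb EZ+w$ and $\widehat{\mathbb E}Z\le G$. Lemma A.1 gives
$$V^*-V^\pi\le2\big(2G+\tfrac12\widehat w+\tfrac94\widehat w\big)\le22(\lambda v+\widehat w).\qquad∎$$

**Number of episodes.** Suppose that each of the first $T$ episodes uses a policy with $\widehat w>\theta$. On $\mathcal E\cap\mathcal E^{\rm cnt}$, Lemma A.1 gives
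$$T\theta/4\le2SA\Lambda_T\log_2(2NT)+2\log(6/\delta).$$
All our thresholds satisfy $\Lambda_T\le\Lambda_1(2+\log_2T)$, so
$$T=\widetilde O(SA\Lambda_1/\theta).\tag{4}$$
With $\theta=\varepsilon/44$, this gives both episode bounds.

**Correctness.** Part (b) is Lemma A.2 with $\lambda=\varepsilon/44$. For part (a), Lemma A.1 and Pinsker's inequality give, for every policy,
$$\mathrm{TV}(\widehat{\mathbb Q},\mathbb Q)\le\sqrt{\varepsilon\widehat w/8}\le\varepsilon/8+\widehat w/4.$$
The return of a full episode is at least the reward of the completed moves. It is at most the variable that equals this reward without escape, and $1$ after escape. Both bounds are $[0,1]$-valued functions of the stopped episode, so
$$J(\pi)-\tfrac94\widehat w(\pi)-\varepsilon/8\le V^\pi\le J(\pi)+\varepsilon/8.$$
The returned policy maximizes $J$ over $\Pi$ and has $\widehat w\le\varepsilon/44$. It therefore loses at most $\varepsilon/4+9\varepsilon/176\le\varepsilon$. ∎

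## B Proof of Theorem 4.2

The disjoint union of the subproblems, started from the states of the entry points, is a sparse-reward $\mathcal P$-driven MDP with at most $KHSA$ moves. We take $\mathcal E^\lambda$ for this MDP, and $\mathcal E$ and $\mathcal E^{\rm cnt}$ for the episodes of Phase 1. The bounds of Appendix F hold however the data are collected, so the three events hold together with probability at least $1-\delta/2$.

**Lemma B.1.** *On $\mathcal E\cap\mathcal E^\lambda$, the skills $\pi$ computed at any time in Phase 1 satisfy, for every SMDP policy $\boldsymbol\pi$,*
$$\big|\mathbf V^{\boldsymbol\pi,\pi}-\mathbf V^{\boldsymbol\pi,\pi^*}\big|\le44\kappa\lambda\rho\mathbf H+177\kappa\,w(\boldsymbol\pi,\pi).$$

*Proof.* Let $w^k(s)$ be the true probability of escape during one call of $\pi^k$ from $s$. Lemmas A.2 and A.1 give
$$\mathrm{gap}^k(\pi^k,s)\le22\lambda\rho+88w^k(s).$$

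For a reachable entry point $\sigma=(\mathbf s,s)$, let $e(\sigma)\le1$ be the absolute difference of the two values from $\sigma$. Let $w(\sigma)$ be the escape probability of $(\boldsymbol\pi,\pi)$ from $\sigma$. Set both to zero after the last layer.

Write $k=\boldsymbol\pi(\sigma)$. Let $\sigma'$ be the entry point after a full call of $\pi^k$, and let $B$ be the event that no move of this call escapes. Continuation values lie in $[0,1]$, so (1) gives
$$e(\sigma)\le2\kappa\,\mathrm{gap}^k(\pi^k,s)+\mathbb Ee(\sigma')\le44\kappa\lambda\rho+(176\kappa+1)w^k(s)+\mathbb E[\mathbb 1_Be(\sigma')].$$
On the other hand, $w(\sigma)=w^k(s)+\mathbb E[\mathbb 1_Bw(\sigma')]$. Backward induction shows that $e(\sigma)\le44\kappa\lambda\rho j+177\kappa w(\sigma)$ when $j$ calls remain. Averaging over the initial distribution completes the proof. ∎

When Phase 1 ends, every SMDP policy has $\widehat w\le\varepsilon/(1600\kappa)$, and hence $w\le9\varepsilon/(6400\kappa)$. Each term in Lemma B.1 is then at most $\varepsilon/4$, so
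$$\Big|\max_{\boldsymbol\pi}\mathbf V^{\boldsymbol\pi,\pi}-\mathbf V^*\Big|\le\varepsilon/2.$$

With frozen skills, the SMDP is a sparse-reward $\mathcal P$-driven MDP. Each entry point has $K$ moves, and each intermediate state $(\mathbf s,k,h,s)$ has one. This MDP is fixed conditionally on Phase 1. By Theorem 2.1(b), Phase 2 comes within $\varepsilon/2$ of the maximum above with probability at least $1-\delta/2$. The output is therefore $\varepsilon$-optimal.

In Phase 1, $\Lambda_1=\widetilde O(S+\kappa\rho\mathbf H/\varepsilon)$ and $\theta=\varepsilon/(1600\kappa)$. By (4), it uses $\widetilde O(SA\kappa^2\rho\mathbf H/\varepsilon^2+\kappa S^2A/\varepsilon)$ episodes. Phase 2 adds $\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$. All computations are dynamic programs of polynomial size. ∎

## C Properties of the Hard Subproblems

Both lower bounds use the following construction. Its inputs are a nonempty set $\mathcal Q$ of *queries*, each with two *answers*, a number $m$ of *colors*, and numbers $p\in(0,1/4]$ and $p'\in\{0,p\}$. Assume $S\ge9|\mathcal Q|m$, and put
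$$\Delta=\frac p\kappa,\qquad L=\left\lfloor\frac S{9|\mathcal Q|m}\right\rfloor\ge\frac S{18|\mathcal Q|m}.$$

**The null kernel.** Every call starts in a state $s_0$ and proceeds as follows.

1. Every action in $s_0$ leads to a uniformly random query $q$.
2. In $q$, action $1$ gives the first answer and all other actions give the second. Answer $o$ leads to the root of a balanced binary tree indexed by $(q,o)$.
3. Inside the tree, action $1$ moves left and all other actions move right. The tree has $L$ leaves of each color.
4. A leaf together with an action is an *arm*. An arm of color $i$ leads to a goal state $z_{q,o,i}$ with probability $1-\rho-\Delta$, and otherwise to an absorbing state $\bot$.
5. Every action in $z_{q,o,i}$ leads to an absorbing state $\bot_{q,o}$ with probability $p'$, and otherwise to $\bot$.

This uses $2+|\mathcal Q|(1+4mL+2m)\le S$ states, and we pad with unreachable absorbing states. Since $H\ge\log_2S+4$, every call plays exactly one arm and ends in an absorbing state, under any policy.

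A subproblem is specified by a map $c:\mathcal Q\to[m]$. Its local reward is $1$ in the states $z_{q,o,c(q)}$ and $0$ elsewhere.

**Planted kernels.** A *hint* assigns an answer $o^*(q,i)$ to each query $q$ and color $i$. To plant it, choose for each $(q,i)$ one *special* arm of color $i$ in the tree $(q,o^*(q,i))$, and raise its success probability to $1-\rho$.

**Lemma C.1.** *Under a planted kernel, an optimal skill for $c$ gives the answer $o^*(q,c(q))$ to every query $q$ and has local value $1-\rho$. Suppose that $\mathcal Y$ is paid only in query states, and that in each room the rewards of the two answers differ by at most $p$. Then (1) holds. If $p'=0$, it holds from every state.*

*Proof.* Given $q$, the special arm of color $c(q)$ has local value $1-\rho$, and every other arm has value at most $1-\rho-\Delta$. This proves the first claim.

A skill that misses this arm on a fraction $\phi$ of the queries has gap at least $\Delta\phi$. On each missed query, its reward under $\mathcal Y$ differs from that of the optimal skill by at most $p$. Its exit distribution also differs by at most $p$ in total variation, because both put mass at least $1-p$ on $\bot$. On the other queries there is no difference. Both left-hand sides of (1) are thus at most $p\phi=\kappa\Delta\phi$.

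If $p'=0$, the exit state does not depend on the skill. The argument for $\mathcal Y$ also applies from a query state, and no reward $\mathcal Y$ is collected from any remaining state. ∎

**Lemma C.2.** *Fix a hint and an algorithm that uses at most $T$ episodes, with inputs that do not depend on the special arms. For some choice of special arms, the laws of its run under the null and planted kernels satisfy*
$$\mathrm{TV}^2\le\frac{12\,|\mathcal Q|\,m\,(p\mathbf H)^2\,T}{SA\kappa^2\rho\mathbf H}.$$

*Proof.* The kernels differ only on special arms. There, the KL divergence from the null to the planted transition is at most the $\chi^2$ divergence, which is $\Delta^2/(\rho(1-\rho))\le4\Delta^2/(3\rho)$. By the chain rule, the divergence between the two runs is at most $4\Delta^2/(3\rho)$ times the expected number of plays of special arms *under the null kernel*.

Choose the special arms uniformly at random. Each arm is special with probability at most $1/(LA)$, independently of the null run, which plays at most $T\mathbf H$ arms. Some choice therefore has
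$$\mathrm{KL}\le\frac{4\Delta^2}{3\rho}\cdot\frac{T\mathbf H}{LA}\le\frac{24|\mathcal Q|m\,p^2\,T\mathbf H}{SA\kappa^2\rho}.$$
Pinsker's inequality gives the claim. ∎

## D Proof of Theorem 5.1

We use the following theorem of Zuckerman (2007): for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within a factor $n^{1-\eta}$.

Assume that the learner exists, and put $m=\lfloor n^{\gamma/3}\rfloor$. We will color any $m$-colorable graph with at most $n^{1-\gamma/3}$ colors, in randomized polynomial time and for all large $n$. If we fall back on $n$ colors whenever the procedure fails, we approximate the chromatic number of *every* graph within $n^{1-\gamma/3}$. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$.

**Parameters.** Let $x=n^{C_0}$ for an integer $C_0$ with $\gamma C_0\ge13+2/\gamma$. Put
$$d=\lfloor\log_n\mathbf S\rfloor,\qquad p=4n^4\varepsilon/\mathbf H,\qquad p'=0.$$
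For large $n$ we have $2/\gamma\le d\le n$, $\ S\ge n^{13}$ and $p\mathbf H\le4n^{-9}\le1/4$.

**The hierarchy.** Let $U$ be the set of vertices not yet colored, and let $E$ be the set of edges within $U$. If $E$ is empty, one more color finishes the coloring. Otherwise we build a hierarchy from Appendix C.

- The queries are $\mathcal Q=[d]\times E$, and the answers to $(j,e)$ are the two endpoints of $e$. Thus $|\mathcal Q|\le n^3/2$ and $|\mathcal Q|m\le n^4/2$.
- Each $(c_1,\dots,c_d)\in[m]^d$ defines a subproblem $c(j,e)=c_j$. Thus $K=m^d\le\mathbf S^{\gamma}$.
- The rooms form $\mathbf S/\mathbf H$ corridors of length $\mathbf H$. An episode starts in a uniformly random corridor, and the wiring leads to state $s_0$ of its next room.
- Rooms are labeled with the tuples of $U^d$ in cyclic order. Since $\mathbf S\ge|U|^d$, each tuple labels between $\mathbf S/(2|U|^d)$ and $2\mathbf S/|U|^d$ rooms.
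- In a room labeled $(v_1,\dots,v_d)$, an answer to $(j,e)$ earns $0$ if $v_j\in e$ and the answer is the other endpoint. Every other answer earns $p$. There are no further rewards.

Every episode earns at most $p\mathbf H\le1$. All of these objects, and the null kernel, can be built in polynomial time without a coloring.

**The planted hierarchy is lossless.** For the analysis only, fix a proper coloring $\chi:U\to[m]$. Let $o^*((j,e),i)$ be the endpoint of $e$ with color $i$ if there is one, and an arbitrary endpoint otherwise. This is well defined because the endpoints have different colors.

In a room labeled $(v_1,\dots,v_d)$, call the optimal skill for $(\chi(v_1),\dots,\chi(v_d))$. By Lemma C.1, it answers $v_j$ to every query $(j,e)$ with $v_j\in e$, so it always earns $p$. Hence $\mathbf V^*=p\mathbf H=\mathbf V^{\rm flat}$. Lemma C.1 also gives the parameters $\kappa$ and $\rho$. The learner's guarantee therefore applies for every choice of special arms.

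**Good skills are independent sets.** For a possibly randomized skill $\pi$ and $j\in[d]$, let
$$I_j(\pi)=\{v\in U:\ \pi\text{ answers }v\text{ to }(j,e)\text{ with probability above }1/2\text{ for every }e\in E\text{ containing }v\}.$$
This is an independent set, and it can be read from the table of $\pi$ at step $2$. Say that $\pi$ *serves* a room if the room's label lies in $I_1(\pi)\times\dots\times I_d(\pi)$.

In a room that it does not serve, a skill falls short of $p$ by at least $p/(2|\mathcal Q|)\ge p/n^3$ in expectation. Each room is visited with probability $\mathbf H/\mathbf S$. If a fraction $\phi$ of the rooms is served by no returned skill, the returned policy loses at least
$$\phi\,p\mathbf H/n^3=4n\varepsilon\phi.$$
An $\varepsilon$-optimal policy therefore has $\phi\le1/(4n)$.

**Removing the hint.** Cut the learner off at its time bound and at $T=x^{-\gamma}SA\kappa^2\rho\mathbf H/\varepsilon^2$ episodes. Let $\mathcal G$ be the event that it returns at most $\mathbf S^{1-\gamma}$ skills with $\phi\le1/(4n)$. The definition of $\mathcal G$ does not involve the kernel, and $\mathcal G$ can be checked in polynomial time.

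Under every planted kernel, $\mathcal G$ has probability at least $2/3$. By Lemma C.2, one of these kernels satisfies
$$\mathrm{TV}^2\le12\cdot\frac{n^4}2\cdot16n^8\cdot x^{-\gamma}\le\frac{96}n\le\frac19.\tag{5}$$
So $\mathcal G$ has probability at least $1/3$ under the null kernel. We simulate the learner on the null kernel $n$ times, and obtain an output in $\mathcal G$ with probability at least $1-(2/3)^n$.

**Coloring the graph.** On $\mathcal G$, at least half of the rooms are served. Some skill thus serves at least $\mathbf S/(2\mathbf S^{1-\gamma})$ rooms, which carry at least $|U|^d/(4\mathbf S^{1-\gamma})$ distinct labels. For this skill and some $j$,
$$|I_j(\pi)|\ge\frac{|U|}{(4\mathbf S^{1-\gamma})^{1/d}}\ge\frac{|U|}{4n^{1-\gamma/2}}.$$
The last step uses $\mathbf S<n^{d+1}$ and $(1+1/d)(1-\gamma)\le1-\gamma/2$.

Give $I_j(\pi)$ a new color, remove it from $U$, and repeat. No vertex remains after $4n^{1-\gamma/2}\log n+1\le n^{1-\gamma/3}$ rounds. The total failure probability is at most $n(2/3)^n$. This proves the main statement.

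**Three subproblems.** Take $d=1$, $m=3$ and a 3-colorable graph, with $U$ its whole vertex set. Each vertex labels at least a fraction $1/(2n)>\phi$ of the rooms, so the sets $I_1(\pi)$ cover all vertices. Three returned skills therefore give a 3-coloring, which is NP-hard to find.

More generally, $c$ skills give a $c$-coloring. A recent preprint (OpenAI, 2026) shows that finding a $c$-coloring of a 3-colorable graph is NP-hard for every constant $c$. That result extends the bound to any constant number of skills, and we do not use it elsewhere.

**Logarithmic loss.** Take instead $x=2^{\lceil n^{1/C_1}\rceil}$ and $C=13C_1$, with $C_1\ge2$. The parameter bounds above still hold for large $n$. So does (5), because $(\log_2x)^{-C}\le n^{-13}$. The procedure now takes time $2^{O(n^{1/C_1})}$.

The hardness reductions map 3-SAT on $\nu$ variables to graphs with at most $\nu^{b}$ vertices, for some $b=b(\gamma)\ge1$. Choosing $C_1=2b$ decides 3-SAT in randomized time $2^{O(\sqrt\nu)}$, contrary to the hypothesis. ∎

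**Proof of Corollary 5.2.** Suppose that the running time is at most $(SAH\mathbf S/\varepsilon)^c$. Choose a positive rational $\gamma'\le\min\{\gamma,1/(5c)\}$ and the scaling
$$S=H=\mathbf S=1/\varepsilon=\lceil x^{\gamma'}\rceil,\qquad A=2,\qquad\mathbf H=1,\qquad\rho=1/4,\qquad\kappa=x.$$
For large $x$, the algorithm uses time at most $x$, and hence at most $x$ episodes. This contradicts Theorem 5.1 applied with $\gamma'$. ∎

## E Proof of Theorem 5.3

**Part (a).** With $K=1$ there is only one SMDP policy. Run Phase 1 with $\delta=1/10$ for a fixed number $T$ of episodes, omitting step 2 and the stopping test. Return the skill used in a uniformly random episode. This procedure never reads the wiring or $\mathcal Y$.

Let $\theta=\varepsilon/(1600\kappa)$. For a suitable $T=\widetilde O(SA\Lambda_1/\theta)$, event $\mathcal E^{\rm cnt}$ makes the average of $w_t$ at most $\theta/10$. By Markov's inequality, the returned skill then has $w\le\theta$ with probability at least $9/10$. In that case it is $\varepsilon$-optimal by Lemma B.1. The total failure probability is at most $1/20+1/10<1/3$.

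**Part (b).** Given a 3-SAT formula on $n$ variables, let $x$ be a fixed power of $n$ with $x^\gamma\ge n^6$. Use Appendix C with the variables as queries, truth values as answers, $m=1$ and $p'=p=8n^2/\mathbf H$. For large $n$ we have $p\le1/4$ and $S\ge9n$.

A room consists of a layer number and a partial assignment, initially empty. The exit $\bot_{q,o}$ sets variable $q$ to $o$, and all other exits leave the assignment unchanged. In the last layer, every answer earns $1$ if the assignment is complete and satisfies the formula. All other rewards are zero. The wiring and rewards have circuits of polynomial size.

Suppose that the formula is satisfiable, and plant a satisfying assignment as the hint. Lemma C.1 gives the parameters $\kappa$ and $\rho$. Given the query and the past, any policy records the queried variable with probability at most $(1-\rho)p$. The optimal skill attains this probability and records only hinted values. We can therefore couple the two so that the optimal skill has recorded every variable that the other policy has. Hence the hierarchy is lossless, and
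$$\mathbf V^*\ge1-n\big(1-\tfrac p{2n}\big)^{\mathbf H-1}\ge1-ne^{-2n}\ge\tfrac56.$$

Run the learner, and then execute its policy for one more episode, enforcing the time and episode bounds throughout. This uses $T\le2x^{-\gamma}SA\kappa^2\rho\mathbf H$ episodes. Under every planted kernel, the last episode earns a reward with probability at least $\frac23(\frac56-\frac12)=\frac29$. By Lemma C.2, one of these kernels satisfies
$$\mathrm{TV}^2\le12n\cdot64n^4\cdot2x^{-\gamma}\le1536/n\le1/81$$
for large $n$. So the last episode earns a reward with probability at least $1/9$ under the null kernel, which we can simulate in polynomial time. If the formula is unsatisfiable, no reward is ever earned. Thus 3-SAT is in $\mathsf{RP}$. ∎

## F On High-Probability Events

**Lemma F.1.** *Each of $\mathcal E$, $\mathcal E^\lambda$ and $\mathcal E^{\rm cnt}$ fails with probability at most $\delta/6$.*

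*Proof.* For each label, generate an infinite i.i.d. sequence $s'_1,s'_2,\dots$ in advance, and let the $i$-th visit read its $i$-th element. Let $\widehat{\mathcal P}_n$ be the empirical law of the first $n$ elements.

*Event $\mathcal E$.* The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\Pr\big(n\,\mathrm{KL}(\widehat{\mathcal P}_n\|\mathcal P)>z\big)\le(n+1)^Se^{-z}.$$
Take $z=\log(6SA/\delta)+(S+2)\log(n+1)$, and sum over $n\ge1$ and the labels. After $t$ episodes $n\le Nt$, so $z\le\beta_t$.

*Event $\mathcal E^\lambda$.* For each move and sign, $\prod_{i\le n}(1\pm\lambda\xi_u(s'_i))$ is a nonnegative martingale with mean $1$. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $\delta/(12M)$. Otherwise, the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
$$\pm\lambda\widehat{\mathcal P}_n\xi_u-\lambda^2\widehat{\mathcal P}_n\xi_u^2\le\ell/n\qquad\text{for all }n.$$
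A union bound over moves and signs proves the claim.

*Event $\mathcal E^{\rm cnt}$.* Let $Z_t$ be the minimum of $1$ and the sum of $b$ over the real episode $t+1$, with $b$ computed after $t$ episodes. Let $\bar Z_t$ be its conditional mean given the past. A union bound over the moves of the episode gives $w_t\le\bar Z_t$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{t<T}(\bar Z_t/2-Z_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/6$,
$$\sum_{t<T}w_t\le2\sum_{t<T}Z_t+2\log(6/\delta)\qquad\text{for all }T.$$

Finally, $Z_t\le\sum_{s,a}\min\{1,\,j(s,a)\,b(s,a)\}$, where $j(s,a)$ counts the visits in episode $t+1$. Fix a label. The first episode that visits it contributes at most $1$. Each later episode, starting with count $n\ge1$, contributes at most
$$\Lambda_T\min\{1,j/n\}\le\Lambda_T\log_2\frac{n+j}n.$$
These terms telescope, so $\sum_{t<T}Z_t\le SA\Lambda_T\log_2(2NT)$. ∎
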